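# Buffer spectra of closed loop systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous closed loop system may survive the insertion of buffers of one size and fail for another. We ask which sets of sizes can occur. We consider a finite deterministic plant and supervisor, connected by bags of sizes $m$ and $n$, with the plant's access to the bags hidden. The *spectrum* is the set of pairs $(m,n)$ for which this system is branching bisimilar to the synchronous one. Under the three conditions of Beohar and Cuijpers, the spectrum is a half plane $n>h$, possibly empty. If any one condition is dropped, its complement can be, for $m\ge2$, any set accepted by a *token machine*, a form of conservative Petri net. Inside every cone $n\le\gamma m$, no other sets occur. Every spectrum is ultimately periodic along rays, yet one closed loop works at $(m,m^2)$, for $m\ge 2$, exactly when $m$ is prime. It is undecidable whether enlarging the input bag always preserves correctness, and likewise for the output bag, but it is decidable whether both statements hold. Correctness for all sizes is Ackermann-complete.

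## 1 Introduction

A supervisor is usually designed to communicate synchronously with its plant, and is then implemented with buffers. Beohar and Cuijpers [1] call the design *desynchronisable* with buffer sizes $m$ and $n$ if the buffered system is branching bisimilar to the synchronous one. Their definition depends on the two sizes, but their aim is a criterion that does not. They propose three conditions for this purpose: well-posedness, the reordering property and the diamond property.

In this paper we study the dependence on the sizes itself. We call the set of pairs $(m,n)$ that work the *spectrum* of the closed loop system. A designer who chooses buffers would like to know the following about it.

- Does some pair of sizes work, and does every pair work?
- Is a given sizing rule, such as $n=2m$ or $n=m^2$, safe?
- Can a working implementation be broken by giving a buffer more memory?

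We show that spectra are far more complicated than the systems that produce them. A supervisor that merely repeats a fixed cycle of messages allows the plant to use its input bag as the memory of a Petri net. Together with a converse simulation, this classifies the spectra inside every cone $n\le\gamma m$. It also separates the decidable sizing questions from the undecidable ones. Sizing rules definable in Presburger arithmetic can be verified, while the rule $n=m^2$ cannot. Monotonicity of the spectrum in both sizes together is decidable, while monotonicity in either size alone is not.

Earlier work on desynchronisation looks for conditions under which buffering is harmless [1, 3, 10], as does work on slack elasticity [19]. For queues, necessary and sufficient conditions were obtained in [2]. Finkel and Lozes [9] proved that the related synchronisability problem is undecidable for queues, and observed that its language version is decidable for bags. That version compares sets of send traces, so a violation at one buffer bound persists at all larger bounds. Branching bisimilarity also detects blocking, and this is why spectra need not be monotone in either direction. Brodsky, Pedersen and Wagner [5] showed that buffer allocation for message passing programs is intractable.

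The closest classification we know concerns workflow nets. Blondin, Mazowiecki and Offtermatt [4] showed that the numbers of tokens for which such a net is sound form an initial segment of the multiples of one number. We know of no earlier description of the sets of buffer sizes that preserve bisimilarity.

We borrow two things from Petri net theory. Our decision procedures rest on the structure theory of reachability sets [11, 13, 16]. Our simulation of zero tests adapts the multiplication triples of [6] and the quadratic pairs of [8]. The undecidability results are in the tradition of Hack's theorem on equality of reachability sets [12]. Our contribution is the realisation of such computations by the capacities of two bags, and the resulting description of spectra.

### 1.1 Architecture

We use construction method M1 of [1, 3]. One bag, of size $m$, holds the inputs of the plant. A second bag, of size $n$, holds its outputs. A sender waits while its bag is full. The supervisor's interactions with the bags are visible and those of the plant are hidden. Throughout, plants and supervisors are finite and deterministic, and both sizes are finite and positive.

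### 1.2 Outline

Section 2 defines spectra and gives a criterion for failure. Section 3 treats closed loops that satisfy all three conditions, and corrects the main theorem of [1] for finite bags. Section 4 contains the realisation theorem and its converse. Section 5 settles the sizing questions, and Section 6 concludes.

## 2 Background

Let $I$ and $O$ be disjoint finite sets of messages. A *plant* $P$ is a finite deterministic transition system with actions $?a$ for $a\in I$ and $!b$ for $b\in O$. A *supervisor* $S$ is one with actions $!a$ and $?b$. We write $|P|$ for the number of states of $P$, and $\mathbb N_+$ for the positive integers.

The *synchronous closed loop system* $T$ is the reachable part of the product of $P$ and $S$. It has a step $(p,s)\xrightarrow{x}(p',s')$ when one component performs $!x$ and the other performs $?x$. It is deterministic and has no silent steps. We write $\mathrm{en}(q)$ for the set of labels enabled at a state $q$ of $T$.

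**Definition 2.1.** The *asynchronous closed loop system* $A^{m,n}$ has configurations $(p,\mu,\nu,s)$, where $\mu$ is a multiset over $I$ with $|\mu|\le m$ and $\nu$ is a multiset over $O$ with $|\nu|\le n$. Initially both components are in their initial states and both bags are empty. The steps are as follows.

| Local step | Condition | Effect | Label |
|---|---|---|---|
| supervisor $!a$ | input bag not full | add $a$ to $\mu$ | $a$ |
| supervisor $?b$ | $b\in\nu$ | remove $b$ from $\nu$ | $b$ |
| plant $?a$ | $a\in\mu$ | remove $a$ from $\mu$ | $\tau$ |
| plant $!b$ | output bag not full | add $b$ to $\nu$ | $\tau$ |

The *spectrum* $\mathrm{Spec}(P,S)$ is the set of $(m,n)\in\mathbb N_+^2$ for which $T$ and $A^{m,n}$ are branching bisimilar [20]. Its complement in $\mathbb N_+^2$ is $\mathrm{Fail}(P,S)$. We omit the arguments when they are clear.

This is the transition system of the process term in [1, Section 4]. For deterministic components, the three conditions of [1] read as follows.

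**Definition 2.2.** A closed loop system

- is *well posed* if, at every state $(p,s)$ of $T$, each send offered by one component is matched by a receive of the other;
- has the *reordering property* if, at every state $q=(p,s)$ of $T$, we have $x\in\mathrm{en}(q)$ whenever $q$ has a trace in $I^*x$ and $p$ offers $?x$, or $q$ has a trace in $O^*x$ and $s$ offers $?x$;
- has the *diamond property* if, whenever $q\xrightarrow{x}q_1$ and $q\xrightarrow{y}q_2$ in $T$ with $x\ne y$, there is $q_3$ with $q_1\xrightarrow{y}q_3$ and $q_2\xrightarrow{x}q_3$.

We call a closed loop *tight* if, at every state $(p,s)$ of $T$, every action of $s$ is matched by $p$. Synthesised supervisors are taken to have this property in [1, Section 4]. The closed loops produced by our realisation theorem have it, and none of our upper bounds needs it.

For a configuration $c$, let $\mathrm{ready}(c)$ be the set of visible labels that $c$ can perform after zero or more $\tau$ steps. A *witness* is a pair $(q,c)$ such that some visible word leads $T$ to $q$ and $A^{m,n}$ to $c$, and $\mathrm{en}(q)\ne\mathrm{ready}(c)$. A configuration is *blocked* if the supervisor offers an action whose label is not ready.

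**Lemma 2.3.** *We have $(m,n)\in\mathrm{Fail}$ iff there is a witness. For a tight closed loop, this holds iff $A^{m,n}$ can reach a blocked configuration.*

*Proof.* Let $\Phi$ relate $q$ and $c$ when some visible word leads to both. Suppose that the two systems are branching bisimilar. Since $T$ is deterministic and has no silent steps, all pairs in $\Phi$ are then branching bisimilar, so none is a witness.

Conversely, suppose that there is no witness, and let $(q,c)\in\Phi$. A silent step of $c$ stays in $\Phi$. A visible step of $c$ has its label in $\mathrm{en}(q)$, and the two successors are related. A step $q\xrightarrow{x}q'$ is matched by some path $c\xrightarrow{\tau^*}c'\xrightarrow{x}c''$, with $(q,c')$ and $(q',c'')$ in $\Phi$. Hence $\Phi$ is a branching bisimulation.

In a tight closed loop, every visible trace of $A^{m,n}$ is a trace of $S$ and hence of $T$. For $(q,c)\in\Phi$, the set $\mathrm{en}(q)$ consists of the labels offered by the supervisor in $c$, and so it contains $\mathrm{ready}(c)$. The inclusion is strict iff $c$ is blocked. ∎

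The *profile* of $(p,\mu,\nu,s)$ consists of $p$, $s$ and the numbers $\mu(a)$, $\nu(b)$, $m-|\mu|$ and $n-|\nu|$, each number being replaced by its minimum with $|P|$.

**Lemma 2.4.** *The set $\mathrm{ready}(c)$ can be computed from the profile of $c$.*

*Proof.* A path of the plant from $p$ is executable by silent steps iff it receives each $a$ at most $\mu(a)$ times and contains at most $n-|\nu|$ sends. A send of the supervisor is ready iff $|\mu|<m$ or some executable path ends in a receive. A receive $?b$ of the supervisor is ready iff $\nu(b)>0$ or some executable path ends in $!b$. Deleting cycles before the last step preserves executability, so paths of length at most $|P|$ suffice. ∎

## 3 Closed loop systems with a threshold

Theorem 5.10 of [1] states that the three conditions imply $\mathrm{Spec}=\mathbb N_+^2$. This needs a correction, because the output bag can fill up. Consider
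$$P={?a}.P+{!b}.P+{!b'}.P,\qquad S={!a}.S+{?b}.S+{?b'}.S .$$
All three conditions hold. However, the plant can silently fill the output bag with copies of $b$, after which $b'$ is not ready. The spectrum is therefore empty.

This is the only obstruction. Let $h\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of the words $w\in O^*$ such that some state of $T$ has the trace $w$ and also enables an element of $O$ that does not occur in $w$. We put $h=0$ if there is no such word. Thus $h=0$ iff no state of $T$ enables two different outputs of the plant.

**Proposition 3.1.** *If a closed loop system satisfies all three conditions, then $\mathrm{Spec}=\{(m,n): n>h\}$.*

*Proof.* Suppose $n\le h$. Choose a state $q=(p,s)$, an output $b\in\mathrm{en}(q)$ and a trace $w\in(O\setminus\{b\})^n$ of $q$. By delivering every message at once, $A^{m,n}$ follows a path of $T$ to $(p,\emptyset,\emptyset,s)$. The plant then sends $w$. Now $b$ is not ready, so we have a witness.

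For the converse we use the following *exchange property*, which follows by induction from determinism and the diamond property. Let $q\xrightarrow{x}q_1$ and $q\xrightarrow{w}r$.

- If $x$ does not occur in $w$, there is $r_1$ with $q_1\xrightarrow{w}r_1$ and $r\xrightarrow{x}r_1$.
- Otherwise $q_1\xrightarrow{w'}r$, where $w'$ is $w$ without its first $x$.

We prove an invariant, which is essentially clause C5 of the relation used in [1]. If a visible word leads $A^{m,n}$ to $c=(p',\mu,\nu,s)$, then it leads $T$ to a state $q=(p,s)$, and there are states $q'=(p',s')$ and $r$ of $T$ with
$$q\xrightarrow{\vec\nu}r\xleftarrow{\vec\mu}q'$$
for some orderings $\vec\mu$ and $\vec\nu$ of the two bags.

This holds initially. If the plant sends $b$, then $b\in\mathrm{en}(q')$ by well-posedness. Since $b$ does not occur in $\vec\mu$, the first case of the exchange property restores the invariant, with $\vec\nu b$ in place of $\vec\nu$. If the plant receives $a\in\mu$, then $a\in\mathrm{en}(q')$ by the reordering property, and the second case restores it. Steps of the supervisor are symmetric, with $q$ in place of $q'$. In particular, $\mathrm{ready}(c)\subseteq\mathrm{en}(q)$.

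Now let $n>h$ and $x\in\mathrm{en}(q)$. If $x\in I$, then either the input bag has room or the plant can receive the first letter of $\vec\mu$, so $x$ is ready. If $x\in\nu$, it is ready at once. If $x\in O$ and $x\notin\nu$, then $|\nu|\le h<n$, and $x\in\mathrm{en}(r)$ by the exchange property. The plant can then receive $\vec\mu$ and send $x$. Hence there is no witness. ∎

The bound on $n$ was used only to make room for the last send, so the three conditions do suffice when the output bag is unbounded.

## 4 From token machines to closed loop systems

We now show that the picture changes completely when one condition is dropped. We use conservative Petri nets with a finite control, much like the networks with a leader in [15].

**Definition 4.1.** A *token machine* $N$ has places $0,\dots,d$, with $d\ge1$, and a finite nondeterministic control with an initial and a final state. Each control transition is labelled by $\mathsf{skip}$, $\mathsf{tick}$ or $\mathsf{move}(i,j)$ with $i\ne j$. The last of these moves one token from place $i$ to place $j$, and requires place $i$ to be nonempty.

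A run starts with all tokens on place $1$. It is *accepting* if it ends in the final state with all tokens on place $0$. We put
$$L(N)=\{(m,n)\in\mathbb N_+^2: N\text{ has an accepting run with }m-1\text{ tokens and exactly }n\text{ ticks}\}$$
and call such sets *token sets*.

Token sets are closed under union. They include every semilinear, that is, Presburger definable, subset of $\mathbb N_+^2$. Indeed, for a linear set with base $(m_0,n_0)$, move $m_0-1$ tokens to place $0$, tick $n_0$ times, and provide one loop for each period.

Fix a token machine $N$. We use input messages $a_0,\dots,a_d,u,v$ and one output message $b$. Let
$$\omega=a_0\,u\,a_1\cdots a_d\,v,\qquad \ell=|\omega|,$$
and let $\omega_j$ be $\omega$ with $a_j$ deleted. The supervisor $C$ repeatedly sends $\omega$ and then receives $b$:
$$C={!a_0}.{!u}.{!a_1}.\cdots.{!a_d}.{!v}.{?b}.C .$$
We call one pass through this cycle a *round*.

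The idea is that a token on place $j$ is a copy of $a_j$ left in the input bag, and a tick is a copy of $b$ left in the output bag. We write the plant's actions without the signs $?$ and $!$, and define the following words.

| Operation | Word of the plant |
|---|---|
| load a token | $\omega_1\,b$ |
| $\mathsf{move}(i,j)$ | $a_i\,\omega_j\,b$ |
| $\mathsf{tick}$ | $b$ |
| $\mathsf{skip}$ | empty word |
| end | $\omega\,b$ |

The load, move and end words are called *blocks*. Each block contains exactly one $u$, one $v$ and one $b$.

Let $K$ be the regular language of words that consist of any number of load blocks, then the code of a control path of $N$ from the initial to the final state, and then the end block. The language $K$ is prefix free. To see this, cut a word of $K$ after each $v$ and ignore the letters $b$. The piece $\omega$ then occurs only in last position, and in the original word it is followed by exactly one $b$.

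The minimal complete deterministic automaton for $K$ thus has at most one accepting state $f$, and all transitions from $f$ lead to a rejecting sink. The plant $R$ is this automaton with the transition $?a_0$ at $f$ deleted. Apart from this one exception, every state of $R$ offers all of $?a_0,\dots,?a_d,?u,?v$ and $!b$.

**Lemma 4.2.** *The asynchronous system of $R$ and $C$, with sizes $m$ and $n$, can reach a blocked configuration iff $(m,n)\in L(N)$.*

*Proof.* A receive of $C$ is always ready: either the output bag contains $b$, or it is empty and the plant can send $b$. A send of $C$ is ready unless the input bag is full and the plant can never remove a message from it. At $f$, the plant can receive any message other than $a_0$. It can also move to the sink by sending $b$, if there is room. Therefore a configuration is blocked iff

$(\ast)$ the plant is at $f$, the input bag consists of $m$ copies of $a_0$, the output bag is full, and $C$ is about to send.

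*From a blocked configuration to an accepting run.* Consider an execution that reaches $(\ast)$. The plant has performed a word of $K$. Let it have $k$ load blocks, $\rho$ blocks in total, and a control path with $t$ ticks. A load block receives $\ell-1$ messages and every other block receives $\ell$. So the plant has received $\rho\ell-k$ messages.

Let $\sigma$ be the number of messages sent by $C$. The plant has received $\rho$ copies of $u$ and none is left in the bag, so $\sigma\le\rho\ell+1$. The plant's last reception is the $\rho$-th copy of $v$, which is message number $\rho\ell$ of $C$. This reception frees a slot, and the bag is full at the end, so $\sigma\ge\rho\ell+1$. Hence $\sigma=\rho\ell+1$ and
$$m=\sigma-(\rho\ell-k)=k+1 .$$
Moreover, $C$ has received exactly $\rho$ copies of $b$, while the plant has sent $\rho+t$. Hence $n=t$.

It remains to show that the control path is a legal run. For $k\le r\le\rho$, let $y_r(j)$ be $r$ minus the number of copies of $a_j$ received in the first $r$ blocks. The vector $y_k$ has $k$ tokens on place $1$ and none elsewhere. The block of $\mathsf{move}(i,j)$ subtracts one at $i$ and adds one at $j$, and the end block changes nothing.

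Let $\max(k,1)\le r\le\rho$, and consider the moment just after the plant receives its $r$-th $v$. It has then received $r\ell-k$ messages, and the input bag holds at most $m-1=k$. So $C$ has sent at most $r\ell$ messages. It has also sent at least $r\ell$, since it has sent the $r$-th $v$. The bag therefore contains exactly $y_r(j)$ copies of each $a_j$, and in particular $y_r\ge0$. Thus every move is legal.

After the last reception, the only message added to the bag is one $a_0$. By $(\ast)$, the vector $y_\rho$ has all its tokens on place $0$. The run is accepting, with $m-1$ tokens and $n$ ticks.

*From an accepting run to a blocked configuration.* Take an accepting run with $k=m-1$ tokens and $n$ ticks. Let the plant perform $k$ load blocks, the code of the run and the end block. We schedule one round of $C$ for each block.

In a move block, the plant first removes a stored $a_i$. In every block, it then receives each message of the round as soon as it is sent, except for the one that the block omits. At most $k$ messages are stored at any time, so one slot is always available for the message in transit.

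At the end of a block, if the output bag is empty, the plant sends $b$ and $C$ receives it. Otherwise $C$ receives first and the plant sends afterwards. The output bag thus grows only at ticks, and its capacity is respected. After the end block, $C$ sends one more $a_0$, and $(\ast)$ holds. ∎

The pair $R,C$ need not satisfy the conditions of Definition 2.2. We therefore put $R$ behind a short prelude, which only an asynchronous execution can pass in the right way.

**Theorem 4.3.** *For every token machine $N$, one can construct in exponential time three tight closed loop systems with the following properties.*

1. *The first is well posed and has the diamond property. Its synchronous system has a single maximal run, and $\mathrm{Fail}=L(N)\cap\{m\ge2\}$.*
2. *The second has the reordering and diamond properties, and $\mathrm{Fail}=L(N)$.*
3. *The third is well posed and has the reordering property, and $\mathrm{Fail}=L(N)$.*

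*Proof.* Let $\bar C={?a_0}.{?u}.{?a_1}.\cdots.{?a_d}.{?v}.{!b}.\bar C$ be the mirror image of $C$. Take fresh messages $g,g'\in I$ and $e\in O$, and define the three systems as follows.

| Case | Plant | Supervisor |
|---|---|---|
| 1 | ${?g}.{?g'}.\bar C+{?g'}.{?g}.R$ | ${!g}.{!g'}.C$ |
| 2 | ${?g}.{!e}.\bar C+{!e}.{?g}.R$ | ${!g}.{?e}.C$ |
| 3 | ${?g}.{!e}.\bar C+{!e}.({?g}.R+{?g'}.\bar C)$ | ${!g}.{?e}.C+{?e}.{!g'}.C$ |

The synchronous system performs $gg'$ in case 1, $ge$ in case 2, and either $ge$ or $eg'$ in case 3. It then runs $\bar C$ against $C$ forever. All three systems are therefore tight, and the first two have the diamond property because they never branch.

Each system has just one action that is offered but unmatched at a state of $T$. In case 1 it is the initial $?g'$, so the system is well posed. In case 2 it is the initial $!e$, so the reordering property holds. In case 3 it is $?g$ after $e$. This is a receive, and $g$ occurs in no trace from that state, so the system is well posed and has the reordering property.

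By Lemma 2.3, it remains to determine when a blocked configuration is reachable. We call the steps involving $g$, $g'$ and $e$ the *prelude*.

The supervisor is never blocked during its prelude. When it wants to send, the input bag is empty. The only exception is $!g'$ in case 1, where the bag may hold $g$ and the plant can remove it. When it wants to receive $e$, either $e$ is in the output bag, or the plant has sent nothing yet and can send $e$.

Once the supervisor has finished its prelude, what remains of the plant's prelude consists of receptions of messages that are in the input bag. The plant can perform these silently, and then no prelude message is left in either bag. A silent successor of a blocked configuration is blocked. So if a blocked configuration is reachable, then one is reachable in which both preludes are finished.

Erase the prelude steps from an execution leading to such a configuration. This only removes messages from the bags along the way. The result is an execution of $\bar C,C$ or of $R,C$ that ends in the same blocked configuration. The first is impossible by Proposition 3.1 and Lemma 2.3, since $\bar C,C$ is tight, satisfies all three conditions and has $h=0$. The second gives $(m,n)\in L(N)$ by Lemma 4.2. In case 1 it also gives $m\ge2$, because $g'$ must have overtaken $g$.

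Conversely, the configuration $(R,\emptyset,\emptyset,C)$ is reachable in case 1 when $m\ge2$, by sending $g,g'$ and receiving $g',g$. In cases 2 and 3 it is reachable for all sizes, by letting $g$ and $e$ cross. Lemma 4.2 then gives a blocked configuration for every such $(m,n)\in L(N)$.

The only step of the construction that may take exponential time is the determinisation of $K$. ∎

The converse holds as long as the output bag is at most proportional to the input bag. For $\gamma\in\mathbb N_+$, let $\Gamma_\gamma=\{(m,n)\in\mathbb N_+^2:n\le\gamma m\}$.

**Theorem 4.4.** *A subset of $\Gamma_\gamma$ has the form $\mathrm{Fail}(P,S)\cap\Gamma_\gamma$ for some closed loop system iff it is a token set.*

*Proof.* One direction is Theorem 4.3. For the other, we simulate a given closed loop by a token machine.

A *group* consists of one input slot and at most $\gamma$ output slots, each slot being empty or holding one message. There are finitely many possible groups. The machine has one place for each of them, in addition to places $0$ and $1$. Each token represents a group, and one further group is kept in the control. The machine works in three phases.

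1. It chooses an empty group for the control, and moves tokens from place $1$ to empty groups. It ticks once for every output slot created.
2. It simulates $A^{m,n}$ and $T$ along a common visible word, keeping the states of $P$, $S$ and $T$ in the control. Each step changes one slot, so it moves one token or changes the group in the control.
3. It moves tokens from the group places to place $0$ and adds up their contents, truncated at $|P|$. Together with the group in the control, this gives a profile. It may enter the final state if the ready set of this profile (Lemma 2.4) differs from $\mathrm{en}(q)$, where $q$ is the current state of $T$.

In an accepting run every token reaches place $0$. So every token was initialised in the first phase and counted in the third. With $m-1$ tokens there are thus exactly $m$ input slots. The number $n$ of ticks is the number of output slots, and can be any number up to $\gamma m$. The machine accepts $(m,n)$ iff $n\le\gamma m$ and there is a witness. Lemma 2.3 completes the proof. ∎

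## 5 Sizing the buffers

We begin with the decidable questions. We use the following results on vector addition systems, where $X\subseteq\mathbb N^D$ is the reachability set of a given system and $Y$ is a given semilinear set.

- **(V1)** The set $X\cap Y$ is a finite union of translates of submonoids of $\mathbb N^D$ ([16, Theorem IX.1]; see also [11, Theorem 4.4]).
- **(V2)** It is decidable whether $X\cap Y$ is semilinear, and if so, a representation can be computed ([13]; [11, Theorem 1.1 and Corollary 6.2]). It is also decidable whether $X\cap Y=\emptyset$ and whether $Y\subseteq X$ [11, 16].
- **(V3)** The reachability problem, with or without control states, is Ackermann-complete [7, 17, 18].

**Theorem 5.1.** *The following hold for arbitrary closed loop systems.*

1. *For $(m_0,n_0)\in\mathbb N_+^2$ and $\alpha,\beta\in\mathbb N$, the set $\{i\in\mathbb N:(m_0+i\alpha,\,n_0+i\beta)\in\mathrm{Spec}\}$ is ultimately periodic and can be computed.*
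2. *For a given semilinear set $Y\subseteq\mathbb N_+^2$, it is decidable whether $Y\subseteq\mathrm{Spec}$ and whether $Y\cap\mathrm{Spec}\neq\emptyset$.*
3. *It is decidable whether $\mathrm{Spec}$ is upward closed.*
4. *Deciding whether $\mathrm{Spec}=\mathbb N_+^2$ is Ackermann-complete. Hardness holds for tight systems that satisfy any chosen two of the three conditions.*

*Proof.* We build a vector addition system with states, of at most exponential size. It has a counter for each message, a counter for the free slots of each bag, and two record counters.

It first increments each free-slot counter a positive number of times, together with its record counter. It then simulates $A^{m,n}$ and $T$ along a common visible word. Finally it guesses a profile, with the current states $p$ and $s$, whose ready set differs from $\mathrm{en}(q)$. It subtracts the guessed value from each counter other than the records, and may subtract more only where the guessed value is $|P|$.

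By Lemmas 2.3 and 2.4, the system can terminate with records $(m,n)$ and all other counters zero iff $(m,n)\in\mathrm{Fail}$. After encoding the control states by additional coordinates [14], we obtain a reachability set $X$ and a fixed vector $z$ with
$$\mathrm{Fail}=\{(m,n):(m,n,z)\in X\}.$$

For item 1, we may assume $(\alpha,\beta)\neq(0,0)$. Apply (V1) to the ray $(m_0,n_0,z)+\mathbb N(\alpha,\beta,0)$. Each submonoid that occurs consists of multiples of $(\alpha,\beta,0)$, and every submonoid of $\mathbb N$ is ultimately periodic. The set is therefore ultimately periodic, and (V2) computes it. Item 2 follows from (V2), applied to $Y\times\{z\}$.

For item 3, an upward closed set is semilinear by Dickson's lemma, and so is its complement. We test whether $\mathrm{Fail}$ is semilinear. If it is not, the answer is no. If it is, we compute it and decide the question in Presburger arithmetic.

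For the upper bound in item 4, let the system also empty its record counters at the end, and apply (V3). For the lower bound, take a vector addition system with states and unit updates, and ask whether it can go from its source state to its target state with all counters zero at both ends. This form of the problem is still Ackermann-hard.

Represent the counters by places $2,\dots,d$. An increment moves a token from place $1$, and a decrement moves one back. At the target state, the token machine may tick once and enter its final state, where it only moves tokens from place $1$ to place $0$. If the required run exists, the machine accepts $(m,1)$ for all large $m$. Otherwise it accepts nothing. Theorem 4.3 completes the reduction. ∎

Next we leave the rays and look along a parabola. A *counter machine* $M$ has a finite nondeterministic control with an accepting state, and counters over $\mathbb N$ with increments, decrements and zero tests. Let $\mathrm{Acc}(M)$ be the set of $m\ge1$ such that, for $k=m-1$, some accepting run of $M$

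- starts with $k$ in the first counter and $0$ in the others,
- keeps every counter at most $k$, and
- performs at most $k$ zero tests.

**Lemma 5.2.** *For every counter machine $M$, the following subsets of $\mathbb N_+^2$ are token sets, and machines for them can be constructed:*
$$F_M=\{(m,n):n\le m^2-2\}\ \cup\ \{(m,m^2):m\in\mathrm{Acc}(M)\},$$
$$G_M=\{(m,n):m\le(n+1)^2-1\}\ \cup\ \{((n+1)^2+1,\,n):n+1\in\mathrm{Acc}(M)\}.$$

*Proof.* Let there be $k=m-1$ tokens. Each token carries one bit for every counter of $M$, one bit for a spare counter, and a clock bit. Formally, the bit vectors are the places other than $0$, with the zero vector as place $1$. Flipping one bit of one token is a move.

For each counter, the control stores a value $\beta\in\{0,1\}$. The counter is represented by the number of tokens whose bit for that counter equals $\beta$. Initially $\beta=0$ for the first counter and $\beta=1$ for the others. An increment or decrement flips one bit, which keeps the counter between $0$ and $k$.

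A *sweep* of a counter flips its bit from $1-\beta$ to $\beta$ on any number of tokens, ticking at each flip, and then replaces $\beta$ by $1-\beta$. As in [6, 8], a sweep ticks at most $k$ times, and it can tick exactly $k$ times iff the counter is zero. After such a *full* sweep the counter is zero again.

A zero test is simulated by flipping one clock bit from $0$ to $1$, performing a sweep, and ticking twice more. Tokens are moved to place $0$ only at the end of the run, and only if their clock bit is $1$. Every accepting run thus contains exactly $k$ simulated tests.

The machine for $F_M$ has two branches. The first simulates $M$ until it accepts, performs any number of tests on the spare counter, and ticks once more. It ticks at most
$$k(k+2)+1=m^2$$
times, with equality iff every sweep is full. So it can accept with $m^2$ ticks iff $m\in\mathrm{Acc}(M)$. We also let the control count ticks and tests modulo $2$, and accept only if the number of ticks is congruent to $k+1=m$. This keeps $m^2$ and excludes $m^2-1$.

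The second branch performs only tests on the spare counter, at least one. It omits the final tick and one of the two extra ticks of its first test, and it makes all remaining ticks optional. It accepts exactly the pairs with $n\le k(k+2)-1=m^2-2$. Together the two branches accept $F_M$.

For $G_M$, let $N$ be the machine just constructed. In the new machine, each token carries a budget bit, initially $0$, and is either inactive or on a place of $N$. All tokens start inactive. The machine activates some number $n$ of tokens, putting them on place $1$ of $N$ and ticking once for each. It then simulates $N$ on the active tokens. Instead of a tick of $N$, it flips the budget bit of any one token from $0$ to $1$.

When $N$ is in its final state, the simulation may stop. The machine then moves tokens to its own place $0$, provided that they have budget bit $1$ and are inactive or on place $0$ of $N$. It thus accepts $(m,n)$ iff $n\le m-1$ and $(n+1,m-1)\in F_M$. The union of this set with the semilinear set $\{m\le n\}$ is $G_M$. ∎

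**Theorem 5.3.** *Each of the following properties of closed loop systems is $\Pi^0_1$-complete, and hence undecidable.*

1. *Enlarging the output bag is safe: $(m,n)\in\mathrm{Spec}$ always implies $(m,n+1)\in\mathrm{Spec}$.*
2. *Enlarging the input bag is safe: $(m,n)\in\mathrm{Spec}$ always implies $(m+1,n)\in\mathrm{Spec}$.*
3. *The rule $n=m^2$ is safe: $(m,m^2)\in\mathrm{Spec}$ for all $m$.*
4. *Two given closed loop systems have the same spectrum.*

*Hardness holds for tight, well posed systems with the reordering property. For items 1, 3 and 4 it also holds for tight, well posed systems whose synchronous system has a single maximal run.*

*Proof.* Membership of a given pair in a spectrum is decidable, since both transition systems are finite. So all four properties are in $\Pi^0_1$.

Let $M$ be a counter machine that ignores its first counter. If $M$ has no accepting run, then $\mathrm{Acc}(M)$ is empty. Otherwise it contains all large $m$. The absence of an accepting run is $\Pi^0_1$-hard.

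Realise $F_M$ by case 3 or case 1 of Theorem 4.3. If $\mathrm{Acc}(M)$ is empty, the spectrum is $\{(m,n):n\ge m^2-1\}$, and properties 1 and 3 hold. Otherwise, for all large $m$, the pair $(m,m^2-1)$ is in the spectrum and $(m,m^2)$ is not, so both properties fail. For property 4, compare with the closed loop obtained from a fixed machine that has no accepting run.

For property 2, realise $G_M$ by case 3. If $\mathrm{Acc}(M)$ is empty, the spectrum is $\{(m,n):m\ge(n+1)^2\}$, and the property holds. Otherwise, for all large $n$, the pair $((n+1)^2,n)$ is in the spectrum and $((n+1)^2+1,n)$ is not. ∎

The conjunction of properties 1 and 2 says that the spectrum is upward closed, which is decidable by Theorem 5.1. We end with a concrete spectrum.

**Corollary 5.4.** *There is a tight, well posed closed loop system, whose synchronous system has a single maximal run, such that for $m\ge2$ it is desynchronisable with sizes $(m,m^2)$ iff $m$ is prime.*

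*Proof.* Let $M$ have counters $z,x,y$, with $z=m-1$ initially. It increments $x$ once. It then increments $x$ and decrements $z$ together, one or more times. Now $x=i$ and $z=m-i$ for some $i\ge2$.

Next it makes one or more passes. A pass transfers $x$ to $y$, or alternately $y$ to $x$, decrementing $z$ for each unit transferred, and ends by testing the source for zero. Finally $M$ tests $z$ for zero and accepts.

An accepting run with $j-1$ passes exists iff $m=ij$. It uses $j$ zero tests, and $i,j\le m/2\le m-1$ because $i,j\geq 2$. So $\mathrm{Acc}(M)$ is the set of composite numbers. Apply Lemma 5.2 and case 1 of Theorem 4.3. ∎

## 6 Conclusions and future work

We have studied the set of buffer sizes for which a finite deterministic closed loop system is desynchronisable under construction method M1. The main findings are the following.

- The three conditions of [1] make the spectrum a half plane, although not always the whole quadrant. Each of them is needed for this: any two still allow every token set as the set of failures for $m\ge2$.
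- Inside each cone $n\le\gamma m$, the sets of failures are exactly the token sets.
- Semilinear sizing rules can be verified, and the existence of a working pair of sizes is decidable. Correctness for all sizes is Ackermann-complete, so it cannot be established by checking sizes up to a primitive recursive bound.
- No algorithm decides whether more memory in one specified buffer is always harmless.

Our classification is exact only inside cones. When $n$ is much larger than $m$, the output bag may provide working memory that $m-1$ tokens cannot represent, and we do not characterise the spectra on the whole quadrant. The results of Section 5 do not have this restriction. We have also not determined the complexity of deciding whether some pair of sizes works, nor the spectra of the construction methods M2, M3 and M4.
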